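\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vr}{\boldsymbol{r}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{{\rm poly}}
\newcommand{\supp}{{\rm supp}}
\newcommand{\Ber}{{\rm Ber}}
\newcommand{\perror}{P_{\rm error}(\cC)}
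\newcommand{\prob}[1]{{\rm Prob}\left(#1\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bee Identification with Arbitrary Binary Linear Codes:
Subquadratic Time, and Near-Linear Time at Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the bee-identification problem, all $M$ words of a length-$n$ code pass through a noisy channel, and the receiver must match the shuffled outputs to the codewords. For the binary symmetric channel with crossover probability $p$, Kiah, Vardy and Yao implemented the optimal joint decoder in time cubic in $M$. They approximated it in almost quadratic time for Reed-Muller codes of fixed order $r$ when $p<2^{-r}$.

In this work, we go below quadratic time for \emph{every} binary linear code and every fixed $p<1/2$. The error probability of our identifiers exceeds that of the joint decoder, with ties counted as errors, by at most $O(M^{-c})$ for a constant $c>0$. First, we obtain running time $O(M^{\alpha}n)$, where $\alpha<2$ depends only on $p$. Next, when $p$ is below a very small absolute constant, we obtain expected time $O(Mn+M\log^{O(1)}M)$, which is near-linear in the size of the input. Neither result restricts the rate or the distance of the code.

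Finally, for all $p<1/2$ and $\epsilon>0$, we obtain expected time $O(M^{1+\epsilon}n)$ for linear codes with a sufficiently large constant number of disjoint information sets. The same bound follows for Reed-Muller codes of all orders.
\end{abstract}

\section{Introduction}

A colony of $M$ bees is photographed. Every bee wears its own barcode, but the barcodes in the photograph are corrupted and come in no particular order. Deciding which bee is which is the \emph{bee-identification problem} of Tandon, Tan and Varshney \cite{TTV}. Since each barcode is worn exactly once, the readings carry information about one another. The gain from decoding them \emph{jointly} was measured through error exponents in \cite{TTV,TM}, and variants motivated by DNA storage were studied in \cite{CKVY,SBKY}.

Kiah, Vardy and Yao \cite{KVY} showed that joint decoding takes polynomial time. On the binary symmetric channel (BSC) it is an assignment problem, and their Joint Minimum-Distance Decoding Identifier (JMDI) solves it in $O(M^3+M^2n)$ time for barcodes of length $n$. Their Joint List Decoding Identifier (JLDI) gives up exactness for speed. For Reed-Muller codes of fixed order $r$ and crossover probability $p<2^{-r}$, it runs in $O(M^{2+\epsilon})$ time, and given that JMDI is correct, it is correct with probability tending to one \cite[Theorem~8]{KVY}.

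Almost-linear algorithms for minimum-cost flow \cite{Chen,Brand} bring the running time of JMDI down to $M^{2+o(1)}n$ for all codes. A faster matching algorithm alone cannot reduce this exponent, because the graph has $M^2$ edges. The input, however, has only $Mn$ bits. For particular families, such as low-order Reed-Muller codes \cite{Dumer,SSV} or LDPC codes \cite{LDPC}, one may turn to specialized decoders for the individual readings. We know of no earlier subquadratic bound that holds for all linear codes.

We show that linearity alone is enough. With a guarantee of the kind proved for JLDI, every binary linear code admits a subquadratic identifier at every fixed $p<1/2$, and a near-linear one when $p$ is below a small absolute constant. We do not assume that the readings can all be decoded separately. Two features of the problem make near-linear time possible. First, the $M$ readings share one code, so we can afford tables of size about $M$. Second, a wrongly decoded reading usually reveals itself by claiming the barcode of another bee. As a result, it suffices to keep the rate of undetected errors somewhat below $M^{-1/2}$, whereas separate decoding needs $M^{-1}$.

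The closest work on decoding with precomputed advice is that of Bogdanov, Chatterjee, Li and Vasudevan \cite{BCLV}. They correct worst-case errors in balanced codes and do not bound the time needed to compute the advice. Here the errors are random, the code need not be balanced, and preprocessing counts towards the running time. Other borrowed ideas are credited where they are used.

\section{Problem Definition}

Let $\cC$ be a binary linear code of length $n$, dimension $k$ and minimum distance $d$, given by a generator matrix. Its $M=2^k$ codewords $\vx_1,\ldots,\vx_M$ are sent independently over a ${\rm BSC}(p)$, where $0<p<1/2$ is fixed. The receiver sees $\vy_1,\ldots,\vy_M$, where $\vy_{\sigma(i)}$ is the output of $\vx_i$ for an unknown permutation $\sigma$. We call $\vx_i$ the \emph{source} of $\vy_{\sigma(i)}$.

The \emph{cost} of a permutation $\pi$ is $\sum_i d_H(\vx_i,\vy_{\pi(i)})$, and the joint decoder minimizes this cost. We say that \emph{joint decoding succeeds} if $\sigma$ is the only minimizer. As in \cite[Section~V]{KVY}, $\perror$ is the probability that it does not succeed.

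\begin{definition}
An identifier is \emph{near-optimal} if, for some constant $c>0$ that does not depend on the code,
\[
\prob{\text{joint decoding succeeds and the identifier does not return }\sigma}=O(M^{-c}).
\]
\end{definition}

Such an identifier errs with probability at most $\perror+O(M^{-c})$. If $\perror$ stays bounded away from one, then it is correct with probability $1-O(M^{-c})$ given that joint decoding succeeds.

Logarithms are binary, $h$ is the binary entropy function, and $D(q\|p)$ is the binary divergence. We put
\[
\Delta\triangleq D(1/2\|p)=-\tfrac12\log\big(4p(1-p)\big).
\]
We identify a binary word with its support, so $|\vc|$ is the weight of $\vc$. We write $\ve\sim\Ber(p)$ if the bits of $\ve$ are independent and equal one with probability $p$. An \emph{information set} is a set of $k$ coordinates that determines the codeword. On such a set, at most $M^{h(q)}$ codewords lie within distance $qk$ of a given word when $q\le 1/2$, and they can be listed in $\poly(k)$ time each.

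Our algorithms run on a random-access machine that can toss coins of fixed bias. Implied constants may depend on $p$ and $\epsilon$, but never on the code. We assume throughout that $k$ is large, since JMDI takes $O(n)$ time for bounded $k$.

\subsection{Our Contributions}

Let $q_p$ be the unique number in $(p,1/2)$ with $D(q_p\|p)=\Delta/(1+\Delta)$, and set $\alpha(p)\triangleq 1+h(q_p)$. Then $\alpha(p)<2$, and $\alpha(p)\to1$ as $p\to0$. For instance, $\alpha(0.01)\approx1.76$ and $\alpha(0.001)\approx1.58$.

\begin{theorem}\label{thm:main}
There is an absolute constant $p_0>0$ such that the following holds for all fixed $0<p<1/2$ and $\epsilon>0$. Over the ${\rm BSC}(p)$, there are near-optimal identifiers whose expected running time, including all preprocessing, is
\begin{enumerate}[(i)]
\item $O(M^{\alpha(p)+\epsilon}n)$ for every binary linear code;
\item $O(Mn+M\log^{O(1)}M)$ for every binary linear code, provided that $p\le p_0$;
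\item $O(M^{1+\epsilon}n)$ for every binary linear code with at least $L$ disjoint information sets, where $L$ is a constant depending only on $p$ and $\epsilon$.
\end{enumerate}
\end{theorem}

The three parts are proved in Sections~\ref{sec:jidi}, \ref{sec:jtdi} and~\ref{sec:jbdi}. For Reed-Muller codes of order $r\ge2$, Corollary~\ref{cor:rm} improves the time in \cite[Theorem~8]{KVY} from $O(M^{2+\epsilon})$ to $O(M^{1+\epsilon})$. It also allows every $p<1/2$ and lets $r$ grow with the length.

\subsection{Preliminary Reductions}

Codes of small distance may be rejected, since joint decoding almost never succeeds on them. The proof swaps disjoint pairs of bees, as in the converse of \cite{TTV}.

\begin{lemma}\label{lem:distance}
Fix $0<\gamma<1$. If $d\le(1-\gamma)k/(2\Delta)$, then joint decoding succeeds with probability $O(1/M)$.
\end{lemma}

\begin{proof}
Take a codeword $\vc$ of weight $d$ and split $\cC$ into $M/2$ pairs $\{\vx,\vx+\vc\}$. A pair sends $2d$ bits in the positions of $\vc$. If exactly $d$ of them are flipped, then exchanging the two outputs leaves the cost unchanged. This has probability
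\[
\binom{2d}{d}\big(p(1-p)\big)^d\ge\frac{2^{-2\Delta d}}{2d+1}\ge\frac{M^{\gamma-1}}{2d+1}.
\]
The pairs are independent, so the success probability is at most $\exp(-M^\gamma/(4d+2))$, where $d=O(k)$.
\end{proof}

For a subcode $\cD$, let $\supp(\cD)$ be the union of the supports of its words, and define
\[
\lambda(\cC)\triangleq\min_{\{0\}\ne\cD\subseteq\cC}\frac{|\supp(\cD)|}{\dim\cD}.
\]
Every information set meets $\supp(\cD)$ in at least $\dim\cD$ positions. Hence, a code with $L$ disjoint information sets has $\lambda(\cC)\ge L$. The converse is due to Edmonds.

\begin{lemma}\label{lem:packing}
If $a,b$ are fixed positive integers with $a/b\le\lambda(\cC)$, then in $\poly(n)$ time we can find $a$ information sets such that each coordinate lies in at most $b$ of them.
\end{lemma}

\begin{proof}
By \cite{Edmonds}, a matroid of rank $k$ has $a$ disjoint bases if every set $X$ omits at least $a(k-{\rm rank}\,X)$ elements, and the bases can be found in polynomial time. Apply this to the columns of the generator matrix, each repeated $b$ times. The subcode $\cD$ vanishing on $X$ has dimension $k-{\rm rank}\,X$, and $X$ omits at least $b|\supp(\cD)|\ge a\dim\cD$ elements.
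\end{proof}

Next, we reduce the length, in the manner of sparse connectivity certificates for graphs \cite{NI}.

\begin{lemma}\label{lem:puncture}
In $n\,\poly(k)$ time, we can puncture $\cC$ to a code $\cC'$ of dimension $k$, length at most $k^3$ and distance $d'\ge\min\{d,k^2\}$, with $\lambda(\cC')\ge\min\{\lambda(\cC),k\}$.
\end{lemma}

\begin{proof}
Repeat $k^2$ times: from the columns not yet selected, select a basis of their span. Keep the selected columns. A discarded column lies in the span of each of the $k^2$ selected sets, so a codeword that is nonzero there is nonzero on each of these sets. Thus every subcode keeps either its whole support or at least $k^2$ positions of it.
\end{proof}

We can compute $d'$ in $M\poly(k)$ time, and $d'=d$ whenever $d'<k^2$. Our identifiers use $\cC'$ to find a list of candidate sources for each output. They then return to the full words for the following final step.

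\begin{lemma}\label{lem:lists}
Suppose that each output has a list of codewords, and that the lists have total size $E$. In $O(Mn)+E^{1+o(1)}n$ time, we can find a cheapest permutation that respects the lists, if one exists. If every list contains the source and joint decoding succeeds, this permutation is $\sigma$.
\end{lemma}

\begin{proof}
Write out the codebook and compute the $E$ distances. A minimum-cost flow on $E$ edges, with unit capacities and integer costs at most $n$, can be computed deterministically in $E^{1+o(1)}\log n$ time \cite[Theorem~1.1]{Brand}. This yields the matching. The last claim holds because $\sigma$ respects the lists and is cheaper than every other permutation.
\end{proof}

\section{Joint Information-Set Decoding Identifier}\label{sec:jidi}

We begin with the simplest identifier, which builds on information-set decoding \cite{Prange}. A single information set is not enough in general, since some of the $M$ outputs may have half of its bits flipped. It turns out that every code not excluded by Lemma~\ref{lem:distance} has enough information sets to overcome this.

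Choose $q\in(q_p,1/2)$ with $h(q)\le h(q_p)+\epsilon/2$. Since $D(q\|p)>\Delta/(1+\Delta)$, we can fix $\gamma\in(0,1)$ and positive integers $a,b$ with
\begin{equation}\label{eq:ab}
\frac1{D(q\|p)}<\frac ab<1+\frac{1-\gamma}{\Delta}.
\end{equation}

\vspace{2mm}
\noindent{\bf Joint Information-Set Decoding Identifier (JIDI)}.

\noindent{\sc Input}: A generator matrix of $\cC$ and the $M$ outputs.\\
\noindent{\sc Output}: A permutation, or {\sc Failure}.
\begin{enumerate}[(1)]
\item Compute $\cC'$. If $d'\le(1-\gamma)k/(2\Delta)$, declare {\sc Failure}.
\item Find $a$ information sets of $\cC'$ that use each coordinate at most $b$ times.
\item For each output, list the codewords within distance $qk$ of it on at least one of these sets.
\item Apply Lemma~\ref{lem:lists}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Lemma~\ref{lem:distance} justifies Step 1. Suppose that the code passes this step. Put $d_0=(1-\gamma)k/(2\Delta)$ and $s=\lceil\log d_0\rceil$, and let $\cD\subseteq\cC'$ have dimension $r\ge1$. If $r\le s$, then $|\supp(\cD)|/r\ge d_0/s$, which tends to infinity. If $r>s$, the Griesmer bound \cite{MS} gives
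\[
|\supp(\cD)|\ge\sum_{i=0}^{r-1}\left\lceil\frac{d_0}{2^i}\right\rceil\ge 2d_0-2+r-s.
\]
Hence $\lambda(\cC')\ge1+(1-\gamma)/\Delta-o(1)\ge a/b$, and Lemma~\ref{lem:packing} implements Step 2.

Let coordinate $i$ lie in $bt_i$ of the information sets. Then $0\le t_i\le1$ and $W\triangleq\sum_it_i=ak/b$. If an output with error $\ve$ misses its source in Step 3, then $\sum_it_ie_i>qW$. For $z>1$, Jensen's inequality gives $\E\,z^{t_ie_i}\le(1-p+pz)^{t_i}$. So the probability of a miss is at most
\[
\min_{z>1}\,z^{-qW}(1-p+pz)^W=M^{-(a/b)D(q\|p)}.
\]
By \eqref{eq:ab}, this is $M^{-1-c}$ with $c>0$. A union bound over the outputs proves near-optimality. The lists have total size at most $aM^{1+h(q)}$, which gives the running time.
\end{proof}

\section{Joint Table Decoding Identifier}\label{sec:jtdi}

To reach near-linear time, almost all lists must have a single entry. We therefore need a fast decoder that also knows when to distrust its answer. The distance from the output to the answer is a poor guide, since its fluctuations may be much larger than $d$. Our decoder instead certifies its answer against all other codewords at once.

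In this section, $p\le p_0$. The phrase ``for small $p$'' marks a condition on $p_0$. There are finitely many such conditions, and none involves the code. We set
\[
\ell\triangleq\log(1/p),\qquad d_0\triangleq0.99k/\ell,\qquad \rho\triangleq4\sqrt p,\qquad p'\triangleq p+\rho-2p\rho\le5\sqrt p.
\]
The sum of independent $\Ber(p)$ and $\Ber(\rho)$ words is a $\Ber(p')$ word. Also, $p^{d_0}=M^{-0.99}$.

\begin{lemma}\label{lem:ctd}
Let $\cC'$ have dimension $k$, length $N\le k^3$ and distance at least $d_0$. For small $p$, a randomized preprocessing of time $M\poly(k)$ constructs a deterministic \emph{Certified Table Decoder (CTD)}. This decoder runs in $\poly(k)$ time and either returns a codeword or abstains. With probability $1-O(1/M)$ over the preprocessing, it has the following properties.
\begin{enumerate}[(a)]
\item If CTD returns $\hat\vx$ on input $\vy$, then $|(\vy+\hat\vx)\cap\vc|\le0.3|\vc|$ for all $\vc\in\cC'$.
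\item For every $\vx\in\cC'$ and $\ve\sim\Ber(p')$, CTD returns $\vx$ on input $\vx+\ve$ with probability at least $1/2$.
\end{enumerate}
\end{lemma}

We prove the lemma in Section~\ref{sec:ctd}. To describe the identifier, fix one information set and the absolute constant $q<1/2$ with $h(q)=1/400$. The \emph{reserve list} of an output consists of the codewords within distance $qk$ of it on this set. It has at most $\Lambda\triangleq M^{1/400}$ entries. For small $p$ we have $D(q\|p)\ge2$, so it misses the source with probability at most $M^{-2}$.

\vspace{2mm}
\noindent{\bf Joint Table Decoding Identifier (JTDI)}.

\noindent{\sc Input}: A generator matrix of $\cC$ and the $M$ outputs.\\
\noindent{\sc Output}: A permutation, or {\sc Failure}.
\begin{enumerate}[(1)]
\item Compute $\cC'$. If $d'<d_0$, declare {\sc Failure}. Otherwise, construct CTD.
\item For each punctured output $\vy$, make up to $K\triangleq\lceil M^{0.01}\rceil$ trials. A trial runs CTD on $\vy+\vz$ with a fresh $\vz\sim\Ber(\rho)$. Stop once some codeword has been returned 30 times, and call it the \emph{guess} for $\vy$. If this never happens, $\vy$ is \emph{undecided}.
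\item \emph{Mark} an output if it is undecided, if another output has the same guess, or if its guess lies in the reserve list of an undecided output.
\item Assign each unmarked output to its guess. Match the marked outputs to the remaining codewords at minimum cost, respecting their reserve lists.
\end{enumerate}

\subsection{Analysis of JTDI}

Adding noise gives an atypical output a fresh chance of being decoded. The next lemma shows that the expected number of trials is constant. It is an inequality of reverse hypercontractive type (see \cite{MOS}), proved by the usual reduction to one coordinate.

\begin{lemma}\label{lem:reverse}
Suppose that $\rho=4\sqrt p\le1/2$. Let $\cG\subseteq\{0,1\}^N$ be nonempty, and let $\ve\sim\Ber(p)$ and $\vz\sim\Ber(\rho)$ be independent. Put $s(\ve)=\prob{\ve+\vz\in\cG\mid\ve}$ and $P=\E\,s(\ve)$. Then $\E[1/s(\ve)]\le P^{-2}$.
\end{lemma}

\begin{proof}
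We use induction on $N$, the case $N=0$ being trivial. Split $\cG$ by its first bit into two subsets of $\{0,1\}^{N-1}$. Let $s_0,s_1$ be the corresponding functions and $g_0,g_1$ their means. The harmonic mean of $s_i$ is at least $g_i^2$, where both are zero for an empty subset. The harmonic mean is homogeneous and concave, hence superadditive. So, given $e_1=0$ or $e_1=1$, the harmonic mean of $s$ is at least
\[
X_0=(1-\rho)g_0^2+\rho g_1^2\qquad\text{or}\qquad X_1=\rho g_0^2+(1-\rho)g_1^2,
\]
respectively. Put $\bar X=(1-p)X_0+pX_1$ and $g=\max\{g_0,g_1\}$. We have $|X_0-X_1|\le2g|g_0-g_1|$ and $X_0X_1\ge\rho g^4/2$. Since $8p/\rho=\rho/2$,
\[
\bar X\,\E[1/s]\le\bar X\left(\frac{1-p}{X_0}+\frac p{X_1}\right)
=1+\frac{p(1-p)(X_0-X_1)^2}{X_0X_1}\le1+\frac{\rho(g_0-g_1)^2}{2g^2}.
\]
On the other hand, $P=(1-p')g_0+p'g_1\le g$ and $\rho\le p'\le1/2$. Therefore,
\[
\bar X=(1-p')g_0^2+p'g_1^2=P^2+p'(1-p')(g_0-g_1)^2\ge P^2\left(1+\frac{\rho(g_0-g_1)^2}{2g^2}\right).
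\]
Dividing the first estimate by the second completes the induction.
\end{proof}

\begin{lemma}\label{lem:guess}
Suppose that CTD has properties (a) and (b). For small $p$ and any source $\vx$, Step 2 makes at most 120 trials in expectation. The output is undecided with probability at most $120M^{-0.01}$, and it gets a wrong guess with probability at most $M^{-0.53}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:reverse} to the set of error patterns from which CTD recovers $\vx$. The number of trials needed to see $\vx$ thirty times has mean $\E[30/s(\ve)]\le120$. Markov's inequality gives the second claim.

Let $\vc\in\cC'$ have weight $w\ge d_0$. By (a), a trial returns $\vx+\vc$ only if $|(\ve+\vz)\cap\vc|\ge0.7w$. So if the guess is $\vx+\vc$, then either $|\ve\cap\vc|\ge0.6w$, or thirty trials have $|\vz\cap\vc|\ge0.1w$. We have $K\le p^{-0.02w}$, and $2\rho^{0.1}\le p^{0.04}$ for small $p$. Thus the guess is $\vx+\vc$ with probability at most
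\[
2^wp^{0.6w}+\big(K2^w\rho^{0.1w}\big)^{30}\le2^{w+1}p^{0.6w}\le2p^{0.55d_0}(2p^{0.05})^w.
\]
The weight of $\vc$ is at least its weight on an information set. Summing over $\vc\ne0$ therefore gives at most $2M^{-0.5445}(1+2p^{0.05})^k\le M^{-0.53}$, for small $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Since $2\Delta\le\ell$, Lemma~\ref{lem:distance} justifies Step 1. The preprocessing is unsuccessful with probability $O(1/M)$, and Steps 2--4 always take $O(M^{1.02}n)$ time. We may therefore condition on a successful preprocessing. The results of Step 2 for different sources are then independent.

Call $(\vx,\vx')$ a \emph{chain} if $\vx\ne\vx'$, the output of $\vx$ has guess $\vx'$, and the output of $\vx'$ also has a wrong guess. By independence, the expected number of chains is at most $M\cdot M^{-0.53}\cdot M^{-0.53}=M^{-0.06}$. So, with probability $1-O(M^{-0.06})$, there is no chain and every reserve list contains its source.

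In this event, consider an output with a wrong guess $\vx'$. The output of $\vx'$ either has guess $\vx'$, or is undecided and has $\vx'$ in its reserve list. In both cases the first output is marked. Hence all unmarked guesses are correct, and $\sigma$ is among the permutations considered in Step 4. This proves near-optimality.

Steps 1 and 2 take expected time $O(Mn)+M\poly(k)$. Let $U$ outputs be undecided and let $V$ have wrong guesses. Correct guesses are distinct, so at most $V+\Lambda U$ outputs with correct guesses are marked. The reserve lists of the marked outputs thus have expected total size at most
\[
\Lambda\,\E[U+2V+\Lambda U]=O(\Lambda^2M^{0.99})=O(M^{0.995}).
\]
No other reserve list is generated. Matching as in Lemma~\ref{lem:lists}, we complete Steps 3 and 4 in expected time $O(Mn)+M\poly(k)$.
\end{proof}

\subsection{Construction, Correctness and Running Time of CTD}\label{sec:ctd}

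We now prove Lemma~\ref{lem:ctd}. A table of size $M$ can hold all likely error patterns on a group of $O(k)$ coordinates, but not on all $N$ coordinates. We will choose groups so that, outside a small exceptional set, each coordinate is well predicted by the rest of its group. Averaging over many groups then removes most of the noise and also yields the certificate (a).

Fix the absolute constants $\theta=2^{-20}$, $\tau=\theta^9/100$ and $\kappa=16/\tau$. In this subsection, a random error word is $\Ber(p')$.

\vspace{1mm}
\noindent{\em Local distributions}.
Let $B\in\{1,9\}$, $S\subseteq[N]$ and $\ve\in\{0,1\}^N$. Put $\gamma_i=1$ for $i\notin\ve$ and $\gamma_i=-B$ for $i\in\ve$, and write $\gamma(X)=\sum_{i\in X}\gamma_i$. Draw $\vb\in\cC'$ with probability proportional to $\theta^{\gamma(\vb\cap S)}$, and define
\[
\mu_i^B(S,\ve)\triangleq\prob{b_i=1}.
\]
This depends on $\ve$ only through $\ve\cap S$. We use $B=1$ to decode and $B=9$ to certify.

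\begin{lemma}\label{lem:local}
The following statements hold.
\begin{enumerate}[(i)]
\item If $i\notin S$, then $\mu_i^B(S\cup\{i\},\ve)\le\theta^{-9}\mu_i^B(S,\ve)$.
\item For all $\vc\in\cC'$, we have $\sum_{i\in\vc\cap S}\gamma_i\big(1-2\mu_i^B(S,\ve)\big)\ge0$.
\item Given $\vy$, draw $\vx'\in\cC'$ with probability proportional to $\theta^{|(\vx'+\vy)\cap S|}$. If $\vy$ agrees on $S$ with $\vx+\ve$, where $\vx\in\cC'$, then $\prob{x_i'\ne x_i}=\mu_i^1(S,\ve)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), adding $i$ to $S$ changes the marginal $\mu$ to $t\mu/(1-\mu+t\mu)\le\max\{1,t\}\mu$, where $t=\theta^{\gamma_i}$. For (ii), put
\[
Y=\gamma((\vb+\vc)\cap S)-\gamma(\vb\cap S)=\sum_{i\in\vc\cap S}\gamma_i(1-2b_i).
\]
Adding $\vc$ permutes the code, so $\E\,\theta^Y=1$. As $\theta<1$, Jensen's inequality gives $\E\,Y\ge0$. For (iii), write $\vx'=\vx+\vb$ and note that $|(\vb+\ve)\cap S|=|\ve\cap S|+\gamma(\vb\cap S)$ when $B=1$.
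\end{proof}

\noindent{\em Layers}.
An \emph{$m$-sample} of a set keeps each element independently with probability $1/m$. For $i\in A\subseteq[N]$, let $\nu_i^B(A,m,\ve)$ be the mean of $\mu_i^B(S,\ve)$ over an $m$-sample $S$ of $A\setminus\{i\}$. Put $j_0=\lceil\ell/4\rceil$ and $J=\lceil2\log k\rceil$. The next lemma uses a potential argument in the spirit of the pinning lemma of \cite{Montanari}.

\begin{lemma}\label{lem:layers}
For small $p$, in $M\poly(k)$ time and with probability $1-O(1/M)$, we can partition $[N]$ into layers $A_{j_0},\ldots,A_J$ such that $|A_j|\le\kappa k2^j$ for all $j$, and
\[
\E_{\ve}\,\nu_i^B(A_j,2^j,\ve)\le\tau\qquad\text{for all } j>j_0,\ i\in A_j,\ B\in\{1,9\}.
\]
\end{lemma}

\begin{proof}
Start at level $j=J$ with $A=[N]$, so that $|A|\le\kappa k2^j$. At a level $j>j_0$, put $m=2^j$ and estimate $\E_{\ve}\,\nu_i^B(A,m,\ve)$ to within $\tau/4$ for all $i\in A$ and both $B$. If an estimate exceeds $3\tau/4$, remove one such $i$ from $A$ and estimate again. When no estimate does, the remaining set is $A_j$, and it has the required property. The removed coordinates form the set $A$ for level $j-1$. At level $j_0$, the whole set becomes $A_{j_0}$.

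There are $\poly(k)$ estimates. By Hoeffding's inequality, $O(k)$ samples of $(S,\ve)$ make each one accurate with probability $1-M^{-2}$. A sample is evaluated in $M\poly(k)$ time by summing over the code.

It remains to bound the number of removals at level $j$. With $S$ an $m$-sample of $A$, define
\[
\Psi(A)\triangleq\sum_{B\in\{1,9\}}\E_{S,\ve}\ln\sum_{\vb\in\cC'}\theta^{\gamma(\vb\cap S)}.
\]
The zero codeword shows that $\Psi\ge0$. For small $p$, we have $\E\,\theta^{\gamma_i}\le\theta+p'\theta^{-9}\le1/2$, so Jensen's inequality gives $\Psi\le2\ln M\le2k$. Now let $S$ be an $m$-sample of $A\setminus\{i\}$. Since $\gamma_i$ is independent of $\mu_i^B(S,\ve)$,
\[
\Psi(A)-\Psi(A\setminus\{i\})=\frac1m\sum_B\E\ln\Big(1+(\theta^{\gamma_i}-1)\mu_i^B(S,\ve)\Big)
\le-\frac1{2m}\sum_B\E_{\ve}\,\nu_i^B(A,m,\ve).
\]
For a removed coordinate, one of the last two means exceeds $\tau/2$. Each removal therefore raises $\Psi$ by at least $\tau/(4m)$. So there are at most $8km/\tau=\kappa k2^{j-1}$ removals, as required for the next level.
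\end{proof}

We write $H=A_{j_0}$ for the exceptional layer. For $i\in A_j$ with $j>j_0$, we abbreviate $\nu_i^B(A_j,2^j,\ve)$ to $\nu_i^B(\ve)$.

\vspace{1mm}
\noindent{\em Groups}.
For each $j>j_0$, draw $R=k^4$ independent partitions of $A_j$ into $2^j$ \emph{groups}, with every coordinate choosing its group uniformly and independently. There are $\poly(k)$ groups, and each $i\notin H$ lies in exactly $R$ of them. Let $\bar\mu_i^B(\ve)$ be the average of $\mu_i^B(S,\ve)$ over these $R$ groups $S$.

The other members of a group containing $i$ form a $2^j$-sample of $A_j\setminus\{i\}$. We apply Lemma~\ref{lem:local}(i), Hoeffding's inequality, and a union bound over at most $2N2^N$ choices of $(i,B,\ve)$. As $N\le k^3$, with probability $1-O(1/M)$ we have
\begin{equation}\label{eq:groups}
\bar\mu_i^B(\ve)\le\theta^{-9}\nu_i^B(\ve)+0.01\qquad\text{for all } i\notin H,\ B\in\{1,9\},\ \ve\in\{0,1\}^N.
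\end{equation}
By Chernoff's bound, all groups have size at most $2\kappa k$ with probability $1-O(1/M)$. If a layer or a group is too large, we abandon the preprocessing and let CTD always abstain. From now on, the layers and groups are fixed and have all the stated properties.

\vspace{1mm}
\noindent{\em Tables}.
Choose an absolute constant $0<\eta\le1/400$ so that a set of size at most $2\kappa k$ has at most $M^{1/2}$ subsets of size at most $\eta k$. Call $\ve$ \emph{light} if $|\ve\cap S|\le\eta k$ for every group $S$. Let $\cC'_S$ be the projection of $\cC'$ onto $S$. For each group $S$ and each $X\subseteq S$ with $|X|\le\eta k$, we store the values $\mu_i^B(S,X)$, $i\in S$, to within $0.01$. We also index these sets $X$ by their syndromes with respect to $\cC'_S$.

To fill an entry, note that the projection of $\vb$ has probability proportional to $\theta^{\gamma(\cdot)}$ on $\cC'_S$. The zero word contributes $1$ to the normalizing sum. The words of weight above $k/10$ together contribute at most $M\theta^{k/10-10\eta k}\le M^{-1/2}$, so they may be ignored. The other words can be enumerated through an information set of $\cC'_S$ in time $M^{h(0.1)}\poly(k)$. As $h(0.1)<1/2$, all entries are filled in $M\poly(k)$ time.

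Finally, put $\omega(X)=\sum_jj\,|X\cap A_j|$ and $\cF\triangleq\{X\subseteq[N]:\omega(X)\le d_0/10\}$. For small $p$,
\[
|\cF|\le4^{d_0/10}\prod_{j\ge j_0}(1+4^{-j})^{|A_j|}\le2^{k/5}\exp\big(2\kappa k2^{-j_0}\big)\le M.
\]
The family $\cF$ is closed under taking subsets, so it can be enumerated in $M\poly(k)$ time. Its members have size at most $d_0/10$, and hence distinct syndromes with respect to $\cC'$. We store them by syndrome.

\vspace{2mm}
\noindent{\bf Certified Table Decoder (CTD)}.

\noindent{\sc Input}: A word $\vy\in\{0,1\}^N$.\\
\noindent{\sc Output}: A codeword of $\cC'$, unless the decoder abstains. It abstains whenever a lookup fails.
\begin{enumerate}[(1)]
\item For each group $S$, look up $X\subseteq S$ with $|X|\le\eta k$ and $\vy|_S+X\in\cC'_S$. By Lemma~\ref{lem:local}(iii), the entry for $X$ gives $\prob{x'_i=1}$ to within $0.01$ for each $i\in S$. This probability depends on $S$ and $\vy$, and not on the choice of $X$.
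\item For $i\notin H$, average these estimates over the $R$ groups containing $i$ and round to a bit $\hat y_i$. For $i\in H$, set $\hat y_i=y_i$.
\item Look up $X\in\cF$ such that $\hat\vx=\hat\vy+X$ is a codeword. Set $\hat\ve=\vy+\hat\vx$, and abstain if $\hat\ve$ is not light.
\item Call $i\in\hat\ve$ \emph{exposed} if $i\in H$, or if the table estimate of $\bar\mu_i^9(\hat\ve)$ exceeds $0.04$. Return $\hat\vx$ if at most $d_0/10$ positions are exposed, and abstain otherwise.
\end{enumerate}
\vspace{1mm}

Each step takes $\poly(k)$ time. We now verify the two properties in Lemma~\ref{lem:ctd}.

\begin{proof}[Proof of Lemma~\ref{lem:ctd}(a)]
Suppose that $\hat\vx$ is returned, and let $\vc\ne0$ be a codeword. Let $\vc\cap\hat\ve$ have $v$ exposed positions and $u$ others. Then $v\le d_0/10\le|\vc|/10$. Apply Lemma~\ref{lem:local}(ii) to $\hat\ve$ with $B=9$, sum over all groups, and divide by $R$. This gives
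\[
\sum_{i\in\vc\setminus H}\gamma_i\big(1-2\bar\mu_i^9(\hat\ve)\big)\ge0.
\]
A position outside $\hat\ve$ contributes at most $1$, and an exposed position contributes at most $9$. Each of the $u$ other positions lies outside $H$ and has $\bar\mu_i^9(\hat\ve)\le0.05$, so it contributes at most $-8.1$. Thus $(|\vc|-u-v)+9v-8.1u\ge0$. Rearranging, $9.1(u+v)\le|\vc|+17.1v\le2.71|\vc|$, and so $u+v\le0.3|\vc|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ctd}(b)]
Let $\vy=\vx+\ve$, and define
\[
Z\triangleq(\ve\cap H)\cup\{i\notin H:\nu_i^B(\ve)>2\tau\text{ for some }B\}.
\]
Suppose first that $\ve$ is light and $Z\in\cF$. Then the lookups in Step 1 succeed. For $i\notin Z\cup H$, inequality \eqref{eq:groups} gives $\bar\mu_i^B(\ve)\le0.03$ for both $B$. The case $B=1$ and Lemma~\ref{lem:local}(iii) show that $\hat\vy$ differs from $\vx$ only inside $Z$. Hence Step 3 finds $\hat\vx=\vx$ and $\hat\ve=\ve$. The case $B=9$ shows that all exposed positions lie in $Z$. As $|Z|\le d_0/10$, CTD returns $\vx$.

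We now bound the probability that either assumption fails. For small $p$, a group contains at most $2\kappa kp'\le\eta k/2$ errors in expectation. By Chernoff's bound, $\ve$ is light with probability $1-o(1)$.

Next, let $i\in A_j$ with $j>j_0$, and put $m=2^j$. For a fixed partition $S_1,\ldots,S_m$ of $A_j\setminus\{i\}$, the variables $\mu_i^B(S_g,\ve)$ are independent and lie in $[0,1]$. By Hoeffding's lemma, their centered average $Y$ satisfies $\E\exp(tY)\le\exp(t^2/(8m))$. The mean of $Y$ over a random partition, drawn as for the groups, is $\nu_i^B(\ve)-\E\,\nu_i^B(\ve)$. By Jensen's inequality, this difference obeys the same bound. Together with Lemma~\ref{lem:layers}, we obtain
\[
\prob{\nu_i^B(\ve)>2\tau}\le\exp(-2\tau^22^j).
\]
Recall that $p^{-1/4}\le2^{j_0}\le2p^{-1/4}$ and $p'\le5\sqrt p$. Hence, for small $p$,
\[
\E\,\omega(Z)\le\kappa k\Big(j_02^{j_0}p'+\sum_{j>j_0}2j\,2^j\exp(-2\tau^22^j)\Big)\le kp^{1/5}.
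\]
Markov's inequality gives $\prob{Z\notin\cF}\le11\ell p^{1/5}\le1/4$ for small $p$. So CTD returns $\vx$ with probability at least $3/4-o(1)$.
\end{proof}

\section{Joint Boosted Decoding Identifier}\label{sec:jbdi}

When $p$ is close to $1/2$, the tables of Section~\ref{sec:jtdi} are too large. We replace them with a sample of short dual codewords. Sampled dual vectors were used as advice for lattices in \cite{AR} and for balanced codes in \cite{BCLV}, and sums of a few random equations appear in \cite{Lyu}. For an arbitrary code, we extract from such a sample a weak predictor of each bit from the earlier bits. We then strengthen it by online gradient boosting, following Beygelzimer, Hazan, Kale and Luo \cite{BHKL}.

Notation in this section is independent of Section~\ref{sec:jtdi}. Let $\delta=1-2p$. Choose rational numbers $\xi,\beta\in(0,1/2]$ and an integer $L$, in this order, so that
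\[
q\triangleq\frac{12\xi}{\delta^2}\le\frac12,\qquad h(q)\le\frac\epsilon2,\qquad 8\beta\log\frac2\xi\le\frac\epsilon2,\qquad L\ge\frac{16\cdot4^{1/\beta}}{\xi^4}.
\]
Suppose that $\lambda(\cC)\ge L$. Lemmas~\ref{lem:packing} and~\ref{lem:puncture} give $L$ disjoint information sets in $n\,\poly(k)$ time. We restrict attention to these $N=Lk$ coordinates and let $G$ be the resulting $k\times N$ generator matrix. Codewords and outputs are now written over $\{1,-1\}$, so that $\E\,y_i=\delta x_i$. Fix an even integer $w$ with $\beta k\le w\le2\beta k$, and put $\zeta=(\xi/2)^{2w}$.

\begin{lemma}\label{lem:poly}
In expected time $(M+M^{\epsilon/2})\poly(k)$, we can construct a multilinear polynomial $F$ with $O(kM^{\epsilon/2})$ terms such that the following holds with probability $1-O(1/M)$. We have $F(0)\le4\zeta$, and
\begin{equation}\label{eq:F}
F(\vr)\ge\zeta+\big(\ip{\vr}{\vx}/N\big)^{2w}\qquad\text{for all }\vr\in[-1,1]^N\text{ and all codewords }\vx.
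\end{equation}
\end{lemma}

\begin{proof}
For $\vv\in\mathbb{F}_2^N$, let $\chi_{\vv}(\vy)=\prod_{i\in\vv}y_i$. Let $\vv$ be the sum of $w$ independent uniform unit vectors, and let $P$ be its distribution. Given $\vv$, draw $\vv'$ from $P$ conditioned on $G\vv'=G\vv$. For $\vy\in\{1,-1\}^N$, define
\[
f(\vy)\triangleq\E\,\chi_{\vv+\vv'}(\vy)=\E\Big[\big(\E[\chi_{\vv}(\vy)\mid G\vv]\big)^2\Big].
\]
For a codeword $\vx$, the sign $\chi_{\vv}(\vx)$ is a function of $G\vv$. So the Cauchy-Schwarz inequality gives
\[
f(\vy)\ge\big(\E[\chi_{\vv}(\vy)\chi_{\vv}(\vx)]\big)^2=\big(\ip{\vy}{\vx}/N\big)^{2w}.
\]
Now let $\vy$ be uniform and put $\bar y=\sum_iy_i/N$. By Fourier inversion, $P(\vv)=\E[\chi_{\vv}(\vy)\bar y^w]\le\E\,\bar y^w\le(w/N)^{w/2}$ for every fixed $\vv$. Since $G\vv$ takes at most $M$ values $s$,
\[
\E\,f(\vy)=\prob{\vv=\vv'}=\sum_s\frac{\sum_{\vv:G\vv=s}P(\vv)^2}{\sum_{\vv:G\vv=s}P(\vv)}
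\le M(w/N)^{w/2}\le\big(2^{1/\beta}L^{-1/2}\big)^w\le\zeta.
\]

Let $F$ be $2\zeta$ plus the average of $Q=\lceil4N/\zeta^2\rceil=O(kM^{\epsilon/2})$ independent copies of $\chi_{\vv+\vv'}$. By Hoeffding's inequality, $|F-2\zeta-f|\le\zeta$ on all of $\{1,-1\}^N$, except with probability $2^{N+1}\exp(-2N)=O(1/M)$. In this event, $F(0)=\E\,F(\vy)\le4\zeta$, and \eqref{eq:F} holds on $\{1,-1\}^N$. For general $\vr$, the value $F(\vr)$ is the mean of $F$ at independent signs with means $r_i$. Jensen's inequality then gives \eqref{eq:F}.

To draw the samples, we count, for each $j\le w$ and $s\in\mathbb{F}_2^k$, the $j$-tuples of columns of $G$ with sum $s$. Dynamic programming does this in $M\poly(k)$ time. With these counts, $\vv'$ can be drawn one index at a time in expected time $\poly(k)$.
\end{proof}

For $\vr\in[-1,1]^N$, define the \emph{weak predictor} $\vg(\vr)$ by
\[
g_i(\vr)\triangleq\frac{\partial_iF(r_1,\ldots,r_{i-1},0,\ldots,0)}{F(r_1,\ldots,r_{i-1},0,\ldots,0)}.
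\]
Note that $g_i$ depends only on $r_1,\ldots,r_{i-1}$. Put $\Gamma=L/\beta$.

\begin{lemma}\label{lem:weak}
Suppose that $F$ satisfies the conclusions of Lemma~\ref{lem:poly}. For all $\vr\in[-1,1]^N$ and all codewords $\vx$, we have $|g_i(\vr)|\le1$ and $\Gamma\ip{\vr}{\vg(\vr)}\ge\delta\ip{\vr}{\vx}-2\xi N$.
\end{lemma}

\begin{proof}
Change the arguments of $F$ from $0$ to $r_i$, one at a time and in order. By multilinearity, the $i$-th change multiplies the value by $1+r_ig_i$. This factor is positive for both $r_i=1$ and $r_i=-1$, so $|g_i|\le1$. Moreover,
\[
\ip{\vr}{\vg}\ge\sum_i\ln(1+r_ig_i)=\ln\frac{F(\vr)}{F(0)}.
\]
If $\ip{\vr}{\vx}\ge\xi N$, the right side is at least $(w-1)\ln4\ge w$, and $\Gamma w\ge N\ge\delta\ip{\vr}{\vx}$. Otherwise, it is at least $-\ln4$, and $-\Gamma\ln4\ge-\xi N\ge\delta\ip{\vr}{\vx}-2\xi N$ for large $k$.
\end{proof}

Let $\eta=\xi/(\Gamma+1)^2$, and fix a constant $T$ with $(1-\eta)^T\le\xi$.

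\vspace{2mm}
\noindent{\bf Joint Boosted Decoding Identifier (JBDI)}.

\noindent{\sc Input}: A generator matrix of a code with $\lambda(\cC)\ge L$, and the $M$ outputs.\\
\noindent{\sc Output}: A permutation, or {\sc Failure} (also declared upon a division by zero).
\begin{enumerate}[(1)]
\item Find the $L$ disjoint information sets and construct $F$.
\item For each output $\vy$, start from $\vu^0=0$. For $0\le t<T$, put $\vr^t=(\vy-\vu^t)/2$, and obtain $\vu^{t+1}$ by clipping each entry of $(1-\eta)\vu^t+\eta\Gamma\vg(\vr^t)$ to $[-1,1]$.
\item For each output, list the codewords within distance $qk$ of ${\rm sign}(\vu^T)$ on at least one of the $L$ information sets.
\item Apply Lemma~\ref{lem:lists}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Assume that $F$ satisfies Lemma~\ref{lem:poly}. Fix an output $\vy$ with source $\vx$, and let $\Phi_t=\|\vy-\vu^t\|^2-\|\vy-\delta\vx\|^2$. Convexity gives $\Phi_t\le4\ip{\vr^t}{\delta\vx-\vu^t}$. Clipping does not increase the distance to $\vy$. So, by Lemma~\ref{lem:weak},
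\begin{align*}
\Phi_{t+1}&\le\Phi_t-4\eta\ip{\vr^t}{\Gamma\vg(\vr^t)-\vu^t}+\eta^2(\Gamma+1)^2N\\
&\le\Phi_t-4\eta\ip{\vr^t}{\delta\vx-\vu^t}+9\eta\xi N\le(1-\eta)\Phi_t+9\eta\xi N.
\end{align*}
As $\Phi_0\le N$, we get $\Phi_T\le10\xi N$. Writing $\vu=\vu^T$, we also have
\[
\|\vu-\delta\vx\|^2=\Phi_T+2\sum_{i=1}^N(y_i-\delta x_i)(u_i-\delta x_i).
\]
By induction on $t$, the entry $u_i^t$ depends only on $y_1,\ldots,y_{i-1}$. The summands are therefore martingale differences, each with conditional range of length at most $4$. By the Azuma-Hoeffding inequality, their sum exceeds $\xi N$ with probability at most $\exp(-\xi^2N/8)\le M^{-2}$.

Outside this event, $\|\vu-\delta\vx\|^2\le12\xi N$. A position with ${\rm sign}(u_i)\ne x_i$ contributes at least $\delta^2$, so there are at most $qN$ such positions. One of the $L$ information sets contains at most $qk$ of them, and hence $\vx$ is listed. A union bound over the outputs proves near-optimality.

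Step 2 uses $M^{\epsilon/2}\poly(k)$ rational operations per output. Bit lengths grow by a factor of $\poly(k)$ per round, and $T$ is constant, so they remain $\poly(k)$. Each list has at most $LM^{\epsilon/2}$ entries. The total expected time is therefore $O(M^{1+\epsilon}n)$.
\end{proof}

\subsection{Reed-Muller Codes}

A code is \emph{transitive} if its automorphism group acts transitively on the coordinates. Cyclic codes and Reed-Muller codes are examples.

\begin{corollary}\label{cor:rm}
Fix $0<p<1/2$ and $\epsilon>0$. There is a near-optimal identifier with expected time $O(M^{1+\epsilon}n)$ for all transitive binary linear codes of rate at most $1/L$, and for all Reed-Muller codes. For Reed-Muller codes of order $r\ge2$, fixed or not, the time can be taken to be $O(M^{1+\epsilon})$.
\end{corollary}

\begin{proof}
Apply a uniformly random automorphism to an information set of a transitive code. The image always meets $\supp(\cD)$ in at least $\dim\cD$ positions, and it does so in $k|\supp(\cD)|/n$ positions on average. Thus $\lambda(\cC)\ge n/k$, and JBDI applies when the rate is at most $1/L$.

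Now let ${\cal RM}(r,m)$ have rate above $1/L$, with $m$ large. Then $r\ge m/3$, since smaller orders give rate at most $2^{-(1-h(1/3))m}$. Hence $d=n2^{-r}\le Lk2^{-m/3}\le k/(4\Delta)$. By Lemma~\ref{lem:distance}, joint decoding almost never succeeds on this code, and declaring {\sc Failure} is near-optimal.

Finally, $r\ge2$ gives $k\ge m^2/2$, so $n=M^{o(1)}$. Replacing $\epsilon$ with $\epsilon/2$ proves the last claim.
\end{proof}

For low orders, the decoders of \cite{Dumer,SSV} offer another route to fast identification. The proof above uses no algebraic property of the code beyond linearity and transitivity.

\section{Discussion and Future Work}

We close with the limits of our results and the questions they leave.

\begin{itemize}
\item {\em The constants}. Theorem~\ref{thm:main} is asymptotic. The value of $p_0$ given by our proof is extremely small, and $L$ and $T$ are very large. A version of JTDI for realistic noise levels would be valuable.

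\item {\em The remaining range}. When $p_0<p<1/2$ and $\lambda(\cC)$ is bounded, our bounds are subquadratic but not almost linear. We do not know whether time $M^{1+o(1)}n$ is possible for all linear codes at every $p<1/2$.

\item {\em Exactness}. Like JLDI, our identifiers need not find a minimum-cost permutation on every input. The additive loss $O(M^{-c})$ can exceed $\perror$ when the latter is very small, so we do not claim to preserve the error exponent. It is natural to ask for a multiplicative guarantee at the same running times.

\item {\em Nonlinear codes}. All three identifiers rely on information sets, and Lemma~\ref{lem:distance} uses invariance under translation. Whether subquadratic time is possible for arbitrary codebooks is left open.
\end{itemize}

\end{document}
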